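# Can a graph neural network stay exactly calibrated under every structural shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear graph neural network (GNN) calibrated at one homophily level is generally miscalibrated at another. This paper determines when such a failure is unavoidable for every architecture. The answer depends on one convex set: the hull of the posteriors that a node's own features can produce.

A predictor that is calibrated on any interval of homophily levels must take its values in this hull. Conversely, when the class frequencies and class-conditional feature laws are fixed and known, one label-free predictor has population calibration error exactly zero on every graph, with every arrangement of the labels. On large sparse graphs it also matches, to any prescribed tolerance, every calibrated GNN of a prescribed depth that stays in the hull.

For the Gaussian features of the contextual stochastic block model, however weak, the hull is the whole simplex. A frozen finite-depth GNN can then be exactly calibrated and nearly Bayes optimal across a whole range of homophily levels. When the hull is smaller, the least worst-case calibration error of a nearly optimal GNN that reads $N$ node features is $e^{-\Theta(N)}$. Shifts in the Gaussian noise level or in the class frequencies rule out exact calibration for every nonconstant predictor.

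## 1. Introduction

The graph on which a GNN is used is often not the graph on which it was calibrated. Bahi [1] asks when this change breaks calibration and analyzes a linear GNN on the contextual stochastic block model (CSBM). In that analysis the correct temperature depends on the target homophily. The proposed repair estimates a new temperature without labels, and its quality is limited by the error of that estimate.

This leaves the underlying question open. Is the loss of calibration a defect of particular networks, or the price of using a graph whose meaning can change? Ignoring the graph preserves calibration but gives up its information. Estimating the shift keeps the information, but it seems that estimation error must then become calibration error.

I show that it need not. Estimation error can be cancelled exactly, with finitely many observations, for all structural shifts at once. The cancellation is possible precisely up to the confidence that a node's own features could, on some rare occasion, justify.

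**Contributions.**

**(C1) A confidence ceiling** (Theorem 1). Calibration on an arbitrarily short homophily interval confines a predictor to the feature hull. This also applies to test-time adaptation.

**(C2) The ceiling is the only obstruction** (Theorem 2). Inside the hull, exact calibration under all structural shifts has arbitrarily small cost in risk. No random graph model is assumed.

**(C3) A dichotomy for frozen GNNs** (Theorem 3). On the sparse CSBM, the best worst-case calibration error of a nearly optimal GNN reading $N$ features is either eventually zero or $e^{-\Theta(N)}$.

**(C4) Two shifts that always break exact calibration** (Proposition 1): noise level and class frequency.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 describes the construction. Sections 6 and 7 discuss limitations and conclude. Appendix A contains the proofs.

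## 2. Related work

### 2.1 Calibration of GNNs

CaGCN [2], GATS [3] and HoTS [4] fit structure-dependent temperatures. Bahi [1] studies how the appropriate temperature moves under shift. Baranwal et al. [5] describe locally Bayes-optimal message passing for a sparse CSBM with given parameters. These works do not give one predictor that is exactly calibrated over a continuum of graph laws.

### 2.2 Calibration across environments

Wald et al. [6] show, in linear Gaussian models, that calibration in sufficiently many environments forces a linear predictor to discard environment-dependent features. Theorems 1 and 2 identify what remains of this principle when a predictor can consult other unlabeled nodes.

Venn predictors [7] have an exact finite-sample guarantee. They require exchangeable labeled data and return several probabilities, one of which is calibrated.

### 2.3 Label-free adaptation

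The closest positive result is due to Eastwood et al. [8]. When stable and unstable features are conditionally independent given the label, they consistently learn the target Bayes predictor without target labels. Steinhardt and Liang [9] use conditional independence to estimate risk. I take from this work the idea that a stable feature can stand in for a label. Those guarantees have a sampling error, whereas the calibration guarantee here has none.

### 2.4 Summary and positioning

The construction uses unbiased label surrogates [10], compound decision rules [11] and U-statistics [12]. Simulating a function of an unknown parameter exactly is the theme of Bernoulli factories [13]. Analytic continuation is a classical tool in the theory of similar tests [14]. The role of bounded likelihood ratios recalls bounded private beliefs in social learning [15].

To my knowledge, the characterization by the feature hull, the exactly calibrated predictor and the exponential rate are new.

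## 3. Problem setup

### 3.1 Problem statement

Let $\Delta$ be the probability simplex on $K\ge2$ classes, with vertices $e_a$. Unless indicated otherwise, $\|\cdot\|$ is the $\ell_1$ norm. Interiors are relative to the affine hull of $\Delta$. Fix a class law $\pi$ with $\pi_{\min}=\min_a\pi_a>0$, and linearly independent feature laws $P_1,\dots,P_K$. These are known to the predictor.

An **environment** consists of a finite graph $G$, labels $y$, features $X$ and a uniformly chosen node $o$, subject to two conditions:

1. Given $(G,y)$, the features are independent and $X_v\sim P_{y_v}$.
2. The label $y_o$ has law $\pi$.

The pair $(G,y)$ is otherwise arbitrary, and may be random or deterministic. Nodes may also carry observed marks from a fixed finite alphabet, which count as part of $G$. Marks model additional features that can shift arbitrarily.

Put $\bar P=\sum_a\pi_aP_a$. The graph-blind posterior is $\eta_a(x)=\pi_a\,\frac{dP_a}{d\bar P}(x)$. The **feature hull** is
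$$
\mathcal F=\text{the convex hull of the support of }\eta(X),\qquad X\sim\bar P .
$$
It is compact, and linear independence puts $\pi$ in its interior. Fix $r>0$ such that $\mathcal F$ contains the ball of radius $2r$ about $\pi$, and set $C_0=2+2/r$.

### 3.2 Contextual stochastic block model

In the $n$-node CSBM, labels are i.i.d. with law $\pi$. Nodes with labels $a,a'$ are joined independently with probability
$$
\frac dn\Big(1-\theta+\theta\,\frac{\mathbf 1\{a=a'\}}{\pi_a}\Big),\qquad -\frac{\pi_{\min}}{1-\pi_{\min}}<\theta<1 .
$$
Here $d>1$ is fixed, and $n$ is large enough for these numbers to be below one. For balanced classes and edge homophily $h$, we have $\theta=(hK-1)/(K-1)$, the signal coefficient of [1]. Throughout, $I$ is a compact interval of admissible $\theta$ with positive length.

Write $\mathbb P_\theta$ for the local limit of the giant component [16]. It is a Poisson($d$) Galton–Watson tree conditioned to be infinite. The root label has law $\pi$, and labels pass from parent to child through the matrix $\theta\,\mathrm{Id}+(1-\theta)\mathbf 1\pi^\top$. Expectations of bounded local quantities at the root are limits of expected node averages over the giant component.

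### 3.3 Predictors and calibration

Each node has an independent uniform random seed. A **predictor** assigns $f_v\in\Delta$ to every node, as a measurable function of the graph, features and seeds.

A **depth-$\ell$ GNN** is a predictor whose output at $v$ is a fixed isomorphism-invariant function of the radius-$\ell$ ball at $v$. The seeds are almost surely distinct, so message passing with unrestricted update functions can compute such functions [17]. A predictor **reads $N$ features** if $f_v$ depends on $X$ only through a set of at most $N$ nodes, chosen from the graph and seeds.

The calibration error is
$$
\mathrm{ECE}(f)=\mathbb E\,\big\|\mathbb E[e_{y_o}\mid f_o]-f_o\big\|,
$$
and $f$ is **calibrated** if this is zero. It dominates the usual binned top-label population ECE.

The risk is $R(f)=\mathbb E\,\Lambda(f_o,y_o)$ for a fixed proper loss $\Lambda$ with values in $[0,1]$. Examples are classification error and the Brier loss $\frac12\|p-e_a\|_2^2$.

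## 4. Theoretical analysis

### 4.1 The confidence ceiling

**Theorem 1 (Ceiling).** Suppose that either

- $f$ is any predictor calibrated in the $n$-node CSBM for every $\theta\in I$, or
- $f$ is a finite-depth GNN calibrated under $\mathbb P_\theta$ for every $\theta\in I$.

Then $f_o\in\mathcal F$ almost surely, for every $\theta\in I$.

*Remark 1 (Reading the theorem).* Take two balanced classes and a one-bit feature that equals the label with probability $0.6$. A predictor calibrated for all $h\in[0.89,0.91]$ has confidence at most $0.6$, and hence accuracy at most $0.6$. It gains no accuracy from the graph, however large the degree.

### 4.2 Exact calibration on every graph

**Theorem 2 (The ceiling is the only obstruction).** For every $\ell$, $b$ and $\varepsilon>0$, there are $\delta>0$, $n_0$ and one predictor $f$, reading a bounded number of features, with the following properties.

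**(a)** $\mathrm{ECE}(f)=0$ in every environment, of every size.

**(b)** Let $(G,y)$ be any fixed labeled graph with at least $n_0$ nodes. Suppose that its class frequencies are within $\delta$ of $\pi$, and that its radius-$2\ell$ balls have average size at most $b$. Then, on this graph,
$$
R(f)\le R(g)+C_0\,\mathrm{ECE}(g)+\varepsilon
$$
for every depth-$\ell$ GNN $g$ with values in $\mathcal F$. If $\mathcal F=\Delta$, then $R(f)\le R(g)+\varepsilon$ for every depth-$\ell$ GNN $g$.

The competitor $g$ may be chosen with full knowledge of the target labels.

*Remark 2 (Gaussian features).* Let $P_a=\mathcal N(\mu_a,\sigma^2\mathrm{Id})$ with distinct means of equal norm, as in [1]. Then $\eta(t\mu_a)\to e_a$ as $t\to\infty$, so $\mathcal F=\Delta$ at every positive signal-to-noise ratio. In Remark 1, appending one arbitrarily weak Gaussian coordinate removes the ceiling entirely.

### 4.3 Frozen networks of finite depth

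The predictor in Theorem 2 consults nodes anywhere in the graph. On the CSBM, local information suffices.

Call a finite-depth GNN $f$ **$(\ell,\varepsilon)$-optimal** if $R(f)\le R(g)+\varepsilon$ under $\mathbb P_\theta$, for every $\theta\in I$ and every depth-$\ell$ GNN $g$. In particular, it competes with the depth-$\ell$ Bayes rule that knows $\theta$. Define
$$
\mathcal E_N=\inf\Big\{\sup_{\theta\in I}\mathrm{ECE}_\theta(f):\ f\text{ is }(\ell,\varepsilon)\text{-optimal and reads }N\text{ features}\Big\}.
$$

**Theorem 3 (Dichotomy).**

**(a)** Suppose $\mathcal F=\Delta$. For every $\ell$ and $\varepsilon>0$, some $(\ell,\varepsilon)$-optimal GNN is calibrated in every environment and under every $\mathbb P_\theta$. Moreover, $\mathcal E_N=0$ for all large $N$.

**(b)** Suppose $\mathcal F\ne\Delta$, and use the Brier loss. For all large enough $\ell$ and small enough $\varepsilon$, no $(\ell,\varepsilon)$-optimal GNN is calibrated throughout $I$. There are $c,C>0$, independent of $N$, such that for all large $N$,
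$$
e^{-CN}\le\mathcal E_N\le e^{-cN}.
$$

### 4.4 Other kinds of shift

Neither the stability of the feature laws nor that of $\pi$ can simply be dropped.

**Proposition 1 (Noise shift and class shift).**

**(a)** Consider the balanced $n$-node CSBM with fixed $\theta$ and features $\mathcal N(\mu_a,\sigma^2\mathrm{Id})$. A predictor calibrated for every $\sigma$ in a nonempty open interval equals $\pi$ almost surely.

**(b)** Consider a fixed graph with i.i.d. labels, and suppose $P_1$ and $P_2$ are not mutually singular. No predictor is calibrated for every class law in a nonempty open subset of $\Delta$.

## 5. Peer-group prediction: a label-free, exactly calibrated method

Quantize the features finely. Let $x_v$ be the quantized feature of $v$, and let $z_v$ be a finite summary of the rest of its radius-$\ell$ ball. Choose functions $\psi_a$ with $\mathbb E_{P_{a'}}\psi_a=\mathbf 1\{a=a'\}$. Then
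$$
\hat\xi_v(a,z)=\psi_a(x_v)\,\mathbf 1\{z_v=z\}
$$
is an unbiased estimate of the joint law of $(y_v,z_v)$.

Three ingredients are fixed before any target graph is seen:

- a calibrated graph-blind rule $w_0(p\mid x)$;
- finitely many rules $W_j(p\mid x,z;\xi)$, polynomial in a joint law $\xi$ of label and summary, each nearly optimal in some region of $\xi$;
- continuous weights $\lambda_j(\xi)$ that select among these regions.

For a set $S$ of nodes, $W_j[S]$ denotes the U-statistic of $W_j$. It replaces each monomial $\xi(i_1)\cdots\xi(i_t)$ by the average of $\hat\xi_{u_1}(i_1)\cdots\hat\xi_{u_t}(i_t)$ over distinct $u_1,\dots,u_t\in S$.

**Algorithm 1 (Peer-group prediction).**

1. Using only the graph and seeds, form disjoint groups of $m=2k+1$ nodes. Nodes in a group must be at pairwise distance greater than $2\ell$.
2. An ungrouped node $v$ draws its output from $w_0(\cdot\mid x_v)$.
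3. A grouped node $v$ splits its $2k$ peers uniformly at random into halves $S_1,S_2$.
4. It draws $j$ with probability $\lambda_j\big(\frac1k\sum_{u\in S_1}\hat\xi_u\big)$.
5. It draws its output from $W_j[S_2](\cdot\mid x_v,z_v)$. If this vector has a negative entry, it outputs $\pi$.

The steps use independent parts of the seeds.

**Relation to the theory.** Each $W_j$ has the same calibration residual as $w_0$, as a polynomial identity in $\xi$. Summing over a group polarizes this identity, so it remains exact when the members have different laws. The only possible error comes from a negative entry in step 5.

Inside the feature hull, $w_0$ can give every output positive probability. This margin keeps all entries positive for every possible sample. Outside the hull no such margin exists, but a negative entry is exponentially unlikely.

## 6. Discussion, limitations, and open problems

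### 6.1 Scope of the theory

Calibration here is a population property, averaged over the node, features and seeds. A reliability diagram drawn from one realization still has sampling noise.

The construction uses compactness, and its group size may be very large. I make no claim of practical efficiency and report no experiments.

Exact calibration holds on every graph, but near-optimality of the purely local network is proved for the giant component of the CSBM. On arbitrary graphs, Theorem 2 draws peers from the whole graph.

### 6.2 Open problems

Two quantitative questions remain. How many features must be read in Theorem 3(a), as a function of $\varepsilon$ and the signal-to-noise ratio? What is the best approximate calibration under the two shifts of Proposition 1?

## 7. Conclusion

Structural shift forces miscalibration only on predictions outside the feature hull. Inside it, one label-free predictor can use the graph almost optimally and be exactly calibrated on every graph. In the Gaussian CSBM, miscalibration under homophily shift is therefore avoidable by a frozen network. Under a shift in noise level, every nonconstant predictor incurs some miscalibration.

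## Appendix A. Assumptions and proofs

The assumptions are those of Section 3.

### A.1 Proof of Theorem 1 (ceiling)

Fix $u\in[-1,1]^K$ and let $s=\max_{p\in\mathcal F}\langle u,p\rangle$. Put
$$
\varphi(\theta)=\mathbb E_\theta\big[\langle u,f_o-e_{y_o}\rangle\,\mathbf 1\{\langle u,f_o\rangle>s\}\big].
$$
Then $|\varphi(\theta)|\le\mathrm{ECE}_\theta(f)$. At $\theta=0$, the labels are i.i.d. and independent of the graph. The posterior of $y_o$ given all observations is then $\eta(X_o)\in\mathcal F$. Hence
$$
\varphi(0)\ge\mathbb E_0(\langle u,f_o\rangle-s)_+ .\tag{1}
$$

In the $n$-node model, $\varphi$ is a polynomial, and the law at $\theta$ is absolutely continuous with respect to the law at $0$.

In the limit model, condition on the tree and seeds, whose law does not depend on $\theta$. Let $S$ be the set of nodes read. Suppress the unread non-root vertices of degree two in the subtree spanned by $S\cup\{o\}$. At most $2|S|$ edges remain, each with a transition matrix $\theta^t\mathrm{Id}+(1-\theta^t)\mathbf 1\pi^\top$.

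For complex $|\theta|\le1$, each row of such a matrix has norm at most $3$. The conditional version of $\varphi$ is thus a polynomial bounded by $2\cdot9^{|S|}$ on the unit disk. A ball of fixed radius in a Poisson tree has all exponential moments. Therefore $\varphi$ is analytic in the open disk, with
$$
|\varphi(\theta)|\le2\,\mathbb E\,9^{|S|}.\tag{2}
$$
Also, given the tree and seeds,
$$
\mathbb P_\theta(y_S)\le1\le\pi_{\min}^{-|S|}\,\mathbb P_0(y_S),\tag{3}
$$
which gives absolute continuity.

In both cases $\varphi$ vanishes on $I$, so $\varphi(0)=0$. By (1) and absolute continuity, $\langle u,f_o\rangle\le s$ almost surely at every $\theta\in I$. Letting $u$ range over a countable dense set completes the proof. ∎

### A.2 Reduction to finite alphabets

From now on, constants in $O(\varepsilon)$ depend only on $\pi$ and $r$. Rescaling $\varepsilon$ at the end gives the stated bounds.

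Let $H(p)=\sum_ap_a\Lambda(p,a)$. By properness, $H$ is a minimum of linear functions with coefficients in $[0,1]$, so it is $1$-Lipschitz. We also have
$$
|R(g)-\mathbb EH(g)|\le\mathrm{ECE}(g),\qquad 
\mathrm{ECE}(g)=\sup_{\|\phi\|_\infty\le1}\mathbb E\langle\phi(g),e_y-g\rangle .\tag{4}
$$
In particular, risk and ECE are Lipschitz in total variation, as functions of the joint law of label and output.

Fix a size cutoff $b'\ge1$ and put $\tau=\min(r,\varepsilon/b')$. Partition $\Delta$ into finitely many Borel sets of diameter at most $\tau$. Pull this partition back through $\eta$ and discard the null cells. Let $x_v$ be the cell of $X_v$, and let $\bar\eta(x)$ be the $\bar P$-average of $\eta$ over the cell $x$.

Set $\mathcal F'=\operatorname{conv}\{\bar\eta(x)\}\subseteq\mathcal F$. Every point of $\mathcal F$ is within $\tau$ of $\mathcal F'$. Comparing support functions shows that $\mathcal F'$ contains the ball of radius $r$ about $\pi$. The quantized laws $P_a(x)$ are therefore linearly independent, and the functions $\psi_a$ exist.

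If the radius-$\ell$ ball at $v$ has at most $b'$ nodes, let $z_v$ be its rooted isomorphism type, including the marks and the cells of all nodes other than $v$. Otherwise put $z_v=*$. Given $(G,y)$, the variables $x_v$ and $z_v$ are independent. Define
$$
\xi_v(a,z)=\mathbf 1\{y_v=a\}\,\mathbb P(z_v=z\mid G,y).
$$
For a node set $U$, let $\xi_U$ be the average of $\xi_v$ over $U$.

A probability array $\xi$ defines the law $\xi(a,z)P_a(x)$ of $(y,x,z)$. A **kernel** $w(\cdot\mid x,z)$ is a randomized prediction from $(x,z)$. Write $R_\xi$ and $\mathrm{ECE}_\xi$ for its risk and calibration error under this law. Let
$$
V(\xi)=\inf_{w\text{ with values in }\mathcal F}\big[R_\xi(w)+C_0\,\mathrm{ECE}_\xi(w)\big],\qquad V_\Delta(\xi)=\inf_wR_\xi(w).
$$
Both functions are Lipschitz, and they coincide if $\mathcal F=\Delta$. Let $\Xi$ be the compact set of probability arrays with label marginal $\pi$.

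**Lemma 1 (Comparison).** Fix $(G,y)$ and draw the root uniformly from a node set $U$. Let $\beta$ be the fraction of $U$ with $z_v=*$. Every depth-$\ell$ GNN $g$ satisfies
$$
V_\Delta(\xi_U)\le R(g)+O(\varepsilon+\beta).
$$
If $g$ has values in $\mathcal F$, then also $V(\xi_U)\le R(g)+C_0\,\mathrm{ECE}(g)+O(\varepsilon+\beta)$.

*Proof.* Define a kernel as follows. If $z=*$, output $\pi$. Otherwise, resample each feature of the ball from $\bar P$ conditioned on its cell, draw fresh seeds, and apply $g$.

Resampling changes $P_a$ by $\int|\eta_a-\bar\eta_a|\,d\bar P/\pi_a\le\tau/\pi_{\min}$ in norm. So the joint law of label and output changes by $O(b'\tau+\beta)$. ∎

### A.3 Calibrated kernels

**Lemma 2 (Repair).** For each $\xi\in\Xi$, some kernel with finitely many values, all in $\operatorname{int}\mathcal F'$, is calibrated at $\xi$ and has risk at most $V(\xi)+O(\varepsilon)$.

*Proof.* Take a kernel $g$ within $\varepsilon$ of the infimum defining $V(\xi)$. Round its output to a finite subset of $\mathcal F'$, moving it by at most $2\tau$, and call the result $g'$. Then $\mathrm{ECE}(g')\le\zeta$, where $\zeta=\mathrm{ECE}(g)+2\tau$. By (4), $R(g')\le R(g)+2\zeta$.

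For each value $p$, put $\alpha_p=\mathbb P(g'=p)$ and $\gamma_p=\mathbb E[(e_y-p)\mathbf 1\{g'=p\}]$. Then $\sum_p\|\gamma_p\|\le\zeta$. Choose $s_p>\|\gamma_p\|/r$ with $s=\sum_ps_p\le2\zeta/r$. If $s\ge1$, the constant output $\pi$ has risk at most $1\le C_0\zeta$, which suffices.

Otherwise define a random index. With probability $1-s$ it equals $g'$, and with probability $s_p$ it equals $p$ regardless of the data. The vector of joint probabilities of the label and the index $p$ is
$$
(1-s)\alpha_p\,p+s_p\big(\pi+(1-s)\gamma_p/s_p\big).
$$
This is a positive multiple of an interior point of $\mathcal F'$.

Output the posterior of the label given the index. This output is calibrated. By properness, its risk is at most that of the index itself, which is at most $R(g')+s\le R(g)+C_0\zeta$. ∎

**Lemma 3 (Positive baseline).** Every finite subset of $\operatorname{int}\mathcal F'$ lies in a finite set $\mathcal P\subset\operatorname{int}\mathcal F'$ with the following properties. It spans $\mathbb R^K$, and some graph-blind kernel $w_0(p\mid x)$ on $\mathcal P$ is strictly positive and calibrated under $\pi$.

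*Proof.* Add $\pi$ and the vertices of a small simplex around it. An interior point of a finite convex hull is a convex combination of all the generating points with strictly positive weights. So write $\pi=\sum_p\alpha_pp$ and $p=\sum_x\beta_p(x)\bar\eta(x)$, with all weights positive.

For small $\kappa>0$, output $p$ with probability $\kappa\alpha_p\beta_p(x)/\bar P(x)$, and assign the remaining probability to $\pi$. The joint label vectors of these events are $\kappa\alpha_pp$ and $(1-\kappa)\pi$. Hence the kernel is calibrated. ∎

For a real array $w(p\mid x,z)$ on a finite output set and any real array $\xi$, define the **residual**
$$
(\Gamma_\xi w)(p)=\sum_{a,x,z}\xi(a,z)\,P_a(x)\,w(p\mid x,z)\,(e_a-p).
$$
It is bilinear in $(\xi,w)$. A kernel is calibrated at $\xi$ exactly when $\Gamma_\xi w=0$. Let $Q$ be a cube containing all probability arrays and all possible values of $\hat\xi_v$.

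**Lemma 4 (Polynomial continuation).** Let $\mathcal P\subset\Delta$ be finite and span $\mathbb R^K$. Let $w$ and $w_0$ be kernels on $\mathcal P$ calibrated at $\xi_0\in\Xi$, with $w$ strictly positive. There is a polynomial map $W$ with $W(\xi_0)=w$ such that, for all real arrays $\xi$,
$$
\sum_pW(p\mid x,z;\xi)=1,\qquad\Gamma_\xi W(\xi)=\Gamma_\xi w_0 .\tag{5}
$$
If $w_0$ is strictly positive, then $W$ can be chosen strictly positive on all of $Q$.

*Proof.* Let $A(\xi)$ map an array $u$ to its row sums $\sum_pu(p\mid x,z)$ and its residual $\Gamma_\xi u$. Regard each $(\Gamma_\xi u)(p)$ as a vector in the sum-zero subspace of $\mathbb R^K$.

First, $A(\xi_0)$ is onto. A functional annihilating its range is given by numbers $\alpha(x,z)$ and vectors $\beta_p$. Each $\beta_p$ is defined up to an additive constant, so normalize it by $\langle\beta_p,p\rangle=0$. Then
$$
\alpha(x,z)+\sum_a\xi_0(a,z)P_a(x)\beta_p(a)=0\qquad\text{for all }p,x,z.
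$$
Subtract the equations for $p$ and $p'$, and sum over $z$. This gives $\sum_a\pi_aP_a(x)(\beta_p-\beta_{p'})(a)=0$ for all $x$. By linear independence, all the $\beta_p$ are equal. Their common value is orthogonal to $\mathcal P$, so it is zero, and then $\alpha=0$.

In fixed bases, define the polynomial matrix
$$
T(\xi)=\det(AA^\top)\,\mathrm{Id}-A^\top\operatorname{adj}(AA^\top)\,A,\qquad A=A(\xi).
$$
It satisfies $A(\xi)T(\xi)=0$ identically. Put
$$
u(\xi)=\frac{T(\xi)(w-w_0)}{\det\big(A(\xi_0)A(\xi_0)^\top\big)} .
$$
Since $A(\xi_0)(w-w_0)=0$, we have $u(\xi_0)=w-w_0$. Take $M$ larger than the Euclidean diameter of $Q$ and a positive integer $t$, and set
$$
W(\xi)=w_0+\big(1-\|\xi-\xi_0\|_2^2/M^2\big)^t\,u(\xi).
$$
This satisfies (5) and $W(\xi_0)=w$.

Suppose $w_0$ is strictly positive. On a neighborhood of $\xi_0$ that does not depend on $t$, the array $w_0+u(\xi)$ is strictly positive. There $W(\xi)$ is a convex combination of two strictly positive arrays. On the rest of $Q$, $W\to w_0$ uniformly as $t\to\infty$. So a large $t$ works. ∎

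### A.4 Analysis of one group

The ingredients of Algorithm 1 are built in one of two modes.

**Exact mode.** Put $V_*=V$. For $\xi_0\in\Xi$, take the kernel of Lemma 2 and mix it, with weight $\varepsilon$, with a baseline from Lemma 3. By Lemma 4, every nearby $\xi\in\Xi$ then has a calibrated kernel on the same finite output set, with risk at most $V(\xi)+O(\varepsilon)$.

By compactness, one finite output set serves all of $\Xi$. Apply Lemma 3 to it, obtaining a common set $\mathcal P$ and a common positive baseline $w_0$. For each $\xi_0\in\Xi$, mix its kernel with this $w_0$, with weight $\varepsilon$, and apply Lemma 4 again. The resulting $W$ satisfies (5), is strictly positive on $Q$, and has risk at most $V(\xi_0)+O(\varepsilon)$ at $\xi_0$.

**Unrestricted mode.** Put $V_*=V_\Delta$, and let $w_0$ always output $\pi$. For $\xi_0\in\Xi$, define an index that equals $(x,z)$ with probability $1-\varepsilon$. Otherwise it is uniform over all such pairs and one extra symbol. Output the posterior of the label given the index.

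This kernel is calibrated and strictly positive on its output set. Its risk is at most $V_\Delta(\xi_0)+\varepsilon$. The extra symbol gives the output $\pi$. The span of the outputs therefore contains all the vectors $(\xi_0(a,z)P_a(x))_a$, so it is $\mathbb R^K$. Lemma 4 gives a $W$ satisfying (5), positive on its output set near $\xi_0$. Extend it by zero to all other outputs.

**Selection weights.** In either mode, compactness gives finitely many polynomials $W_j$ and open balls $B(\xi^j,\rho_j)$ covering $\Xi$, with two properties on each closed ball $\bar B(\xi^j,3\rho_j)$:

- $W_j$ is strictly positive on its output set;
- $R_\xi(W_j(\xi))\le V_*(\xi)+O(\varepsilon)$ whenever $\xi$ is a probability array.

Put $\rho=\min_j\rho_j$. Choose a continuous partition of unity $(\lambda_j)$ on $Q$ such that, for $\xi$ within $\rho$ of $\Xi$, $\lambda_j(\xi)>0$ implies $\|\xi-\xi^j\|<2\rho_j$. Put $\delta_0=\frac12\min(\rho,\pi_{\min})$. Call a group **balanced** if its class frequencies are within $\delta_0$ of $\pi$.

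**Lemma 5 (One group).** There are $c,C>0$ such that the following holds for all large odd $m$. Condition on $(G,y)$ and the grouping, and let $U$ be a group.

**(i)** In exact mode, for every output $p$,
$$
\frac1m\sum_{v\in U}\mathbb E\big[(e_{y_v}-p)\mathbf 1\{f_v=p\}\big]=(\Gamma_{\xi_U}w_0)(p).\tag{6}
$$

**(ii)** In unrestricted mode, (6) holds up to $Ce^{-cm}$ if $U$ is balanced.

**(iii)** In either mode, if $U$ is balanced, its average risk is at most $V_*(\xi_U)+O(\varepsilon)$.

*Proof.* Write $\hat\xi_S$ for the average of $\hat\xi_u$ over $S$. Among index tuples of a fixed length, a fraction $O(1/k)$ has a repeated entry. Hence, uniformly over all samples,
$$
W_j[S_2]=W_j(\hat\xi_{S_2})+O(1/k).\tag{7}
$$
The rows of $W_j[S_2]$ sum to one, because the first identity in (5) holds coefficient by coefficient. In exact mode, (7) shows that no entry is ever negative once $k$ is large.

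For the moment, allow signed probabilities in step 5. Suppose the $2k$ peers are independent, with laws given by arrays $\zeta_1,\dots,\zeta_{2k}$. Let $\Phi(\zeta_1,\dots,\zeta_{2k})$ be the expectation of $W_j[S_2]-w_0$, including the random split and the choice of $j$. This is a symmetric multilinear map.

If all peers have the same law $\zeta$, then $j$ is independent of the data in $S_2$, and $W_j[S_2]$ is unbiased for $W_j(\zeta)$. Thus $\Phi(\zeta,\dots,\zeta)$ is a convex combination of the arrays $W_j(\zeta)-w_0$. By (5),
$$
\Gamma_\zeta\,\Phi(\zeta,\dots,\zeta)=0 .
$$

Now consider the symmetric multilinear map
$$
\Psi(\zeta_1,\dots,\zeta_m)=\sum_{i=1}^m\Gamma_{\zeta_i}\,\Phi\big((\zeta_{i'})_{i'\ne i}\big).
$$
Its diagonal is a homogeneous polynomial that vanishes on all probability arrays, and hence everywhere. A symmetric multilinear map is determined by its diagonal, so $\Psi=0$.

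The radius-$\ell$ balls of the members of $U$ are disjoint, so the pairs $(x_v,z_v)$ are independent. The difference between the two sides of (6) is therefore $\Psi((\xi_v)_{v\in U})/m=0$. This proves (i), and the signed version of (6) in unrestricted mode.

Next let $U$ be balanced. Reweighting the classes shows that $\xi_U$ is within $\rho/2$ of $\Xi$. Apply Hoeffding's inequality to the independent $\hat\xi_u$, and then to the random split. Outside an event of probability $Ce^{-cm}$, both $\hat\xi_{S_1}$ and $\hat\xi_{S_2}$ are within $\rho/2$ of $\xi_U$.

In that case the chosen $j$ satisfies $\|\hat\xi_{S_2}-\xi^j\|<3\rho_j$, and (7) shows that step 5 meets no negative entry. The signed arrays are bounded uniformly in $k$. This proves (ii).

Finally, by (7), concentration and uniform continuity, the expected kernel used by each member is
$$
\sum_j\lambda_j(\xi_U)W_j(\xi_U)+o(1),
$$
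uniformly as $m\to\infty$. The kernel used by $v$ is independent of $(x_v,z_v)$. So the average risk is $\sum_j\lambda_j(\xi_U)R_{\xi_U}(W_j(\xi_U))+o(1)$, which proves (iii). ∎

### A.5 Proof of Theorem 2 (every graph)

Use exact mode with $b'=\max(1,b/\varepsilon)$. Partition the nodes uniformly at random into blocks of size $m$, leaving fewer than $m$ over. A block becomes a group if its pairwise distances exceed $2\ell$. The predictor reads at most $mb'$ features.

**(a)** Ungrouped nodes use $w_0$. Summing (6) over the groups shows that, given $(G,y)$ with $n$ nodes, the residual at $p$ is
$$
\frac1n\sum_v\sum_xP_{y_v}(x)\,w_0(p\mid x)\,(e_{y_v}-p).\tag{8}
$$
This expression is linear in the class frequencies. It vanishes at $\pi$, because $w_0$ is calibrated. Its expectation is therefore zero in every environment. There are finitely many outputs, so $\mathrm{ECE}(f)=0$.

**(b)** Take $\delta=\delta_0/2$, and let $\xi_G$ be the average of $\xi_v$ over all nodes. For large $m$, a random block $U$ is balanced with probability at least $1-\varepsilon$, and $\mathbb E\|\xi_U-\xi_G\|\le\varepsilon$. The block fails the distance condition with probability at most $m^2b/(n-1)$.

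For large $n$, Lemma 5(iii) and the Lipschitz property of $V$ give $R(f)\le V(\xi_G)+O(\varepsilon)$. By Markov's inequality, at most a fraction $\varepsilon$ of the nodes has $z_v=*$. Lemma 1 now gives both claims. ∎

### A.6 Proof of Theorem 3 (dichotomy)

**Local groups.** Choose $b'$ so that the root has $z_o=*$ with probability at most $\varepsilon$. Use exact mode for (a) and unrestricted mode for (b). In both cases $V_*=V_\Delta$.

Choose $D\ge2\ell$ with $2|\theta|^{D/2}\le\delta_0/2$ on $I$. Call a node eligible if its radius-$D$ ball has at most $b''$ nodes. Choose $b''$ so that the root is eligible with probability at least $1-\varepsilon$.

Given $m$, make each node a center independently with probability $\alpha=\varepsilon/(mb'')$. Choose $L$ with $(1-\alpha)^L\le\varepsilon$. Each eligible node joins its nearest center within distance $L$, if there is one. Within each resulting cluster, repeatedly remove a group of $m$ nodes at pairwise distance greater than $D$, until none remains. Break all ties by seeds.

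With this grouping, Algorithm 1 is a GNN of depth at most $3L+D+\ell$. It reads at most $mb'$ features.

The nodes left over in a cluster are covered by the radius-$D$ balls of fewer than $m$ eligible nodes. So each cluster leaves at most $mb''$ nodes. Averaging over the giant component shows that the root is ungrouped with probability at most
$$
\varepsilon+(1-\alpha)^L+\alpha mb''\le3\varepsilon .
$$

**Balance.** Condition on the tree and seeds. Order the members $v_1,\dots,v_m$ of the root's group by depth. For $i\ge2$, let $w$ be the deepest ancestor of $v_i$ in the subtree spanned by the earlier members. It is the last common ancestor of $v_i$ and some earlier $v_j$.

The distance from $w$ to $v_i$ is at least the distance from $w$ to $v_j$, and these two distances sum to more than $D$. So $v_i$ is at distance more than $D/2$ from that subtree. Given the earlier labels, the law of $y_{v_i}$ is therefore within $2|\theta|^{D/2}\le\delta_0/2$ of $\pi$. By Azuma's inequality, the group is unbalanced with probability at most $Ce^{-cm}$, uniformly on $I$.

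**Upper bounds.** Apply Lemma 5(iii) and Lemma 1 to each balanced group, and bound the loss of every other node by one. Average over the giant component and pass to the limit. For large $m$, this gives $R(f)\le R(g)+O(\varepsilon)$ for every depth-$\ell$ GNN $g$ and every $\theta\in I$.

In exact mode, identity (8) holds for any grouping. It gives calibration in every environment. It also holds when restricted to the giant component, whose class frequencies tend to $\pi$. This proves (a).

In unrestricted mode, Lemma 5(ii) and the balance estimate give $\mathrm{ECE}_\theta(f)\le Ce^{-cm}$ on $I$. Take $m$ to be the largest odd integer not exceeding $N/b'$. This proves the upper bound in (b).

**Lower bound.** Since $\mathcal F\ne\Delta$, some class $a$ has $s=\max_{p\in\mathcal F}p_a<1$. Let $p^*$ be a point in the support of $\eta(X)$ with $p^*_a=s$. Note that $s\ge\pi_a>0$.

Fix $\theta_0\in I\setminus\{0\}$. Under $\mathbb P_{\theta_0}$, let $\Pi_\ell$ be the posterior of $y_o$ given the radius-$\ell$ ball, and let $\Pi_\infty$ be its martingale limit.

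With positive probability the root has exactly one child. Given root label $a'$, the child's feature $x$ has density
$$
J_{a'}(x)=1-\theta_0+\theta_0\,\eta_{a'}(x)/\pi_{a'}>0
$$
with respect to $\bar P$. A Bayes update of $p^*$ by this observation raises coordinate $a$ exactly when
$$
J_a(x)-\sum_{a'}p^*_{a'}J_{a'}(x)>0 .
$$
The left side has mean zero under $\bar P$. It is not almost surely zero, by linear independence and $p^*\ne e_a$. So it is positive with positive probability. By continuity in the root's graph-blind posterior, $\Pi_1(a)>s$ with positive probability. Jensen's inequality then gives
$$
\gamma:=\tfrac12\,\mathbb E_{\theta_0}(\Pi_\infty(a)-s)_+>0 .
$$

For the Brier loss, $R(f)-R(\Pi_\infty)=\frac12\mathbb E\|f_o-\Pi_\infty\|_2^2$, and $R(\Pi_\ell)\to R(\Pi_\infty)$. Hence, for large $\ell$ and small $\varepsilon$, every $(\ell,\varepsilon)$-optimal $f$ satisfies
$$
\mathbb E_{\theta_0}(f_o(a)-s)_+\ge\gamma .
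$$
By Theorem 1, such an $f$ is not calibrated throughout $I$.

Suppose that $f$ also reads $N$ features. Take $u=e_a$ in Section A.1. By (1) and (3), $\varphi(0)\ge\gamma\pi_{\min}^N$. By (2), $|\varphi|\le2\cdot9^N$ on the unit disk.

The two-constants theorem [18, §4.3] gives a number $\omega\in(0,1]$, depending only on $I$, with the following property. Every analytic function bounded by $B$ on the unit disk satisfies $|\varphi(0)|\le(\sup_I|\varphi|)^\omega B^{1-\omega}$. Here $\omega$ is the harmonic measure of $I$ at $0$ in the disk slit along $I$, or $\omega=1$ if $0\in I$. Therefore
$$
\sup_{\theta\in I}\mathrm{ECE}_\theta(f)\ge\sup_I|\varphi|\ge\big(\gamma\pi_{\min}^N\big)^{1/\omega}\big(2\cdot9^N\big)^{1-1/\omega}\ge e^{-CN}.\qquad∎
$$

### A.7 Proof of Proposition 1 (other shifts)

**(a)** Suppose $f_o\ne\pi$ with positive probability. Then, for some class $a$ and some $\gamma>0$, the event $B=\{f_o(a)\ge1/K+\gamma\}$ has positive probability. Put
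$$
\varphi(\sigma)=\mathbb E_\sigma\big[(f_o(a)-\mathbf 1\{y_o=a\})\mathbf 1_B\big].
$$
This is a finite sum of Gaussian integrals of bounded functions, so it is real analytic on $(0,\infty)$. It vanishes on an interval, and hence everywhere.

Let $q$ be the feature dimension, and let $\sigma\to\infty$. Restricting to a bounded set of features shows that $\mathbb P_\sigma(B)\ge c\sigma^{-nq}$. Outside an event of probability $Ce^{-c\sigma}$, all features have Euclidean norm at most $\sigma^{3/2}$. In that case the feature likelihood ratio of any two labelings is $1+o(1)$.

By symmetry, $\mathbb P(y_o=a\mid G,o)=1/K$, so the full posterior of class $a$ is then $1/K+o(1)$. Thus, for large $\sigma$,
$$
\varphi(\sigma)\ge\tfrac12\gamma c\,\sigma^{-nq}-2Ce^{-c\sigma}>0,
$$
a contradiction.

**(b)** The quantity $\mathbb E\langle e_1-f_o,\,e_{y_o}-f_o\rangle$ is a polynomial in the class law. Calibration makes it vanish on an open subset of $\Delta$, and hence on all of $\Delta$. At the class law $e_1$ it equals $\mathbb E\|e_1-f_o\|_2^2$. So $f_o=e_1$ almost surely under $P_1^{\otimes n}$. Likewise $f_o=e_2$ almost surely under $P_2^{\otimes n}$. These two laws are not mutually singular, which is a contradiction. ∎

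## References

[1] A. Bahi. When does distribution shift break graph neural networks calibration? arXiv:2607.10804, 2026.

[2] X. Wang, H. Liu, C. Shi, C. Yang. Be confident! Towards trustworthy graph neural networks via confidence calibration. NeurIPS, 2021.

[3] H. H.-H. Hsu, Y. Shen, C. Tomani, D. Cremers. What makes graph neural networks miscalibrated? NeurIPS, 2022.

[4] I. Tae, Y. Hwang, Y. Lee. HoTS: Homophily-aware temperature scaling for graph neural network calibration. arXiv:2609.32426, 2026.

[5] A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. NeurIPS, 2023.

[6] Y. Wald, A. Feder, D. Greenfeld, U. Shalit. On calibration and out-of-domain generalization. NeurIPS, 2021.

[7] V. Vovk, I. Petej. Venn–Abers predictors. UAI, 2014.

[8] C. Eastwood, S. Singh, A. L. Nicolicioiu, M. Vlastelica, J. von Kügelgen, B. Schölkopf. Spuriosity didn't kill the classifier: Using invariant predictions to harness spurious features. NeurIPS, 2023.

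[9] J. Steinhardt, P. Liang. Unsupervised risk estimation using only conditional independence structure. NeurIPS, 2016.

[10] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.

[11] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. Second Berkeley Symposium, 1951.

[12] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 1948.

[13] M. Keane, G. O'Brien. A Bernoulli factory. ACM Trans. Model. Comput. Simul. 4, 1994.

[14] Yu. V. Linnik. *Statistical Problems with Nuisance Parameters.* American Mathematical Society, 1968.

[15] L. Smith, P. Sørensen. Pathological outcomes of observational learning. Econometrica 68, 2000.

[16] R. van der Hofstad. *Random Graphs and Complex Networks, Volume 2.* Cambridge University Press, 2024.

[17] A. Loukas. What graph neural networks cannot learn: Depth vs width. ICLR, 2020.

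[18] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.
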